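# Solution of a minimax game with several maxima and a general final cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a finite horizon zero-sum game driven by a possibly degenerate diffusion. The cost is a function of the final state and of the essential suprema of finitely many functions of the state and both controls. It need not be additive or monotone. We assume compact control sets, bounded uniformly continuous data, and dynamics that are Lipschitz in the state. After adding the running maxima to the state, we prove that the lower and upper values are the unique viscosity solutions of nonlocal Hamilton-Jacobi-Isaacs systems, with final data given by an explicit iteration. No local equation gives such a characterization for all final costs. We also find a condition that is necessary and sufficient for the augmented game to have a value for every horizon and every final cost nondecreasing in the maxima.

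**Key words:** *minimax problem, running maximum, stochastic differential game, discontinuous Hamiltonian, viscosity solution*

**AMS Classification:** 49L25, 49L20, 49N70, 91A15

# 1 Introduction

Many controlled systems are judged by peak values, such as the largest load on a structure or the highest power drawn from a network. Several peaks may matter at once, and they usually depend on the controls as well as on the state. The cost need not increase with them. For instance, if each of two opponents pays for his own peak effort, the zero-sum cost contains the difference of two maxima.

The Bellman equation for a control-dependent maximum cost goes back to Barron and Ishii [5]. Aragone, Di Marco and González [1] added a final cost (see also [10]). For one controller, deterministic dynamics, Lipschitz data and the cost $\operatorname{ess\,sup}f+\Psi(y(T))$, they characterized the optimal cost of an augmented problem as the unique viscosity solution of a system of inequalities. Monotonicity in the added variable is part of their definition of subsolution. The closest stochastic result is that of Barles, Daher and Romano [2], who treated one controller and one maximum, possibly depending on the control. Other one-controller problems for the running maximum of a diffusion are studied in [4, 6, 8, 14].

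Deterministic games with a maximum cost were analyzed by Barron [3] and Serea [17], and a related max-plus problem appears in [12]. The path-dependent games of [16] have a final cost that is a uniformly continuous functional of the state path, which excludes a supremum involving the controls. Dependence on control paths is allowed in [15], where existence of the value in the general case is conditional on uniqueness of viscosity solutions.

Here we extend the existence and uniqueness theorem of [1] simultaneously to two players, controlled degenerate noise, any finite number of control-dependent maxima, and final costs with no monotonicity (Theorems 4.1 and 4.2). The control sets are compact, the dynamics are bounded and Lipschitz in the state, and the costs need only be bounded and uniformly continuous in the sense of §2.2. To our knowledge the result is new even for deterministic games.

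Without monotonicity, either player may gain by making a maximum jump, and the other may answer with further jumps in an arbitrarily short time. This changes the final condition and makes a nonlocal term unavoidable (Example 4.1). We deal with the jumps by means of strategies that remember the order in which the opponent first used his controls, and a penalization that decreases strictly under simultaneous jumps.

Section 2 states the problem. Section 3 introduces the auxiliary problem and derives its dynamic programming equation and final condition. Section 4 proves the characterization. Section 5 applies it to the existence of a value. We give a necessary and sufficient condition for the class of nondecreasing costs, and a sufficient condition that covers the difference of two peak efforts under separated dynamics.

# 2 The optimization problem

## 2.1 Presentation of the problem

Let $W$ be the canonical $d$-dimensional Brownian motion on $[-1,T]$, with augmented filtration $(\mathcal F_s)$. Starting it at $-1$ lets us treat all initial times $t\in[0,T)$ alike. Controls $\alpha,\beta$ are progressively measurable processes on $[t,T]$ with values in $A$ and $B$, identified when equal almost everywhere. The state satisfies

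$$dY_s=g(s,Y_s,\alpha_s,\beta_s)\,ds+\sigma(s,Y_s,\alpha_s,\beta_s)\,dW_s,\qquad Y_t=x\in\mathbb R^m. \tag{1}$$

The player who chooses $\alpha$ minimizes, and the other maximizes,

$$\mathbb E\,G\Big(Y_T,\ \operatorname*{ess\,sup}_{s\in[t,T]}f(s,Y_s,\alpha_s,\beta_s)\Big). \tag{2}$$

Here $f=(f_1,\dots,f_k)$. In $\mathbb R^k$, inequalities, suprema and the maximum $\vee$ are taken componentwise, and $|\cdot|$ is the maximum norm.

We use nonanticipative strategies in the form of [7]. A *strategy* of the minimizer is a map $\beta\mapsto\xi[\beta]$ between controls with the following property: for each stopping time $S$ with values in $[t,T]$, if $\beta=\beta'$ a.e. on $[t,S]$, then $\xi[\beta]=\xi[\beta']$ a.e. on $[t,S]$. Strategies of the maximizer are defined symmetrically.

The problem of [1] corresponds to $k=1$, $\sigma=0$, $B$ a single point and $G(x,\rho)=\rho+\Psi(x)$.

## 2.2 General assumptions

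A *strip* is a set defined by a bound $|\rho|\le K$, the other variables being free. The following hypotheses hold throughout.

- $(H_1)$ $A$ and $B$ are nonempty compact metric spaces.
- $(H_2)$ $g$ and $\sigma$ are bounded and uniformly continuous on $[0,T]\times\mathbb R^m\times A\times B$. They are Lipschitz in $x$, uniformly in the other variables.
- $(H_3)$ $f$ is bounded and uniformly continuous on the same set.
- $(H_4)$ $G:\mathbb R^m\times\mathbb R^k\to\mathbb R$ is bounded and uniformly continuous on each strip.

# 3 Auxiliary problem

## 3.1 Auxiliary variables and problem reformulation

As in [1, 2], we record the past maxima in the state. For $\zeta=(x,\rho)\in\mathbb R^m\times\mathbb R^k$, set $R_t=\rho$ and

$$R_s=\rho\vee\operatorname*{ess\,sup}_{\tau\in[t,s]}f(\tau,Y_\tau,\alpha_\tau,\beta_\tau),\qquad Z_s=(Y_s,R_s). \tag{3}$$

The process $R$ is adapted, nondecreasing and left-continuous. The lower value is

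$$v(t,\zeta)=\inf_\xi\sup_\beta\mathbb E\,G(Z_T),\qquad\text{where }\alpha=\xi[\beta]. \tag{4}$$

For $\rho\le\inf f$ this is the lower value of (2). The upper value is treated in §5.

We shall often use the elementary inequality

$$|\rho_i\vee r_i-\rho_i'\vee r_i'|\le\max\{|\rho_i-\rho_i'|,\,|r_i-r_i'|\}. \tag{5}$$

For $\mathbf a=(a^1,\dots,a^k)\in A^k$, define

$$F(t,x,\mathbf a,b)=\bigvee_{l=1}^kf(t,x,a^l,b),\qquad \mathcal R(t,x,\rho,b)=\{\rho\vee F(t,x,\mathbf a,b):\mathbf a\in A^k\}.$$

The compact set $\mathcal R$ describes the levels that the minimizer can reach at once against $b$ by switching rapidly. The maximum of a nonempty compact subset of $\mathbb R^k$ is the maximum of $k$ of its points. Hence

$$r\in\mathcal R(t,x,\rho,b)\ \Longrightarrow\ \mathcal R(t,x,r,b)\subset\mathcal R(t,x,\rho,b). \tag{6}$$

For a function $U$ continuous in $\rho$, put

$$QU(t,x,\rho)=\max_{b\in B}\ \min_{r\in\mathcal R(t,x,\rho,b)}U(t,x,r).$$

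For functions of $(x,\rho)$ alone we take $t=T$. The operator $Q$ preserves order and continuity.

## 3.2 Properties of the value

Write $J(t,\zeta;\alpha,\beta)=\mathbb E[G(Z_T)\mid\mathcal F_t]$. The usual $L^2$ stability estimate for (1), together with (5), gives on each strip a modulus $\omega$, independent of $t$ and of the controls, such that

$$|J(t,\zeta;\alpha,\beta)-J(t,\zeta';\alpha,\beta)|\le\omega(|\zeta-\zeta'|)\quad\text{a.s.} \tag{7}$$

This also holds for $\mathcal F_t$-measurable $\zeta,\zeta'$. Part (a) below and the proof of (8) adapt arguments of Buckdahn and Li [7].

**Lemma 3.1** *(a) Let $t<T$, $\zeta$ and $\varepsilon>0$ be given. There is a strategy $\xi$ with $J(t,\zeta;\xi[\beta],\beta)\le v(t,\zeta)+\varepsilon$ a.s. for every $\beta$. For every $\xi$ there is a $\beta$ with $J(t,\zeta;\xi[\beta],\beta)\ge v(t,\zeta)-\varepsilon$ a.s.*

*(b) The function $v$ is bounded and uniformly continuous on each strip. It therefore extends continuously to $t=T$.*

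**Proof.** (a) If $\beta=\beta'$ on an event $E\in\mathcal F_t$, then $\xi[\beta]=\xi[\beta']$ on $E$: use the stopping time equal to $T$ on $E$ and to $t$ elsewhere. Thus controls and strategies can be pasted along countable $\mathcal F_t$-measurable partitions, and their costs $J$ are pasted in the same way.

Let $V=\operatorname{ess\,inf}_\xi\operatorname{ess\,sup}_\beta J(t,\zeta;\xi[\beta],\beta)$. An essential extremum is the extremum of a countable subfamily, so pasting proves both assertions with $V$ in place of $v(t,\zeta)$. Taking expectations gives $v(t,\zeta)=\mathbb EV$.

It remains to show that $V$ is constant. The Wiener space is the product of the paths up to $t$ and the increments after $t$. The first factor is an atomless standard probability space, so it has an invertible ergodic measure-preserving map $\Theta$. Extend $\Theta$ by the identity on the second factor. It preserves the increments after $t$ and each $\mathcal F_s$ with $s\ge t$. Composition with $\Theta$ permutes the controls, conjugation permutes the strategies, and
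$$J(t,\zeta;\alpha\circ\Theta,\beta\circ\Theta)=J(t,\zeta;\alpha,\beta)\circ\Theta.$$
Hence $V\circ\Theta=V$. Since $V$ is $\mathcal F_t$-measurable, it is constant.

(b) Boundedness is clear. Let $\vartheta$ map $[-1,0]$ affinely onto $[-1,t]$ and $[0,T]$ affinely onto $[t,T]$, and put $c=(T-t)/T$. Rescaling the increments of $W_{\vartheta(\cdot)}$ on the two pieces gives a Brownian motion that generates $(\mathcal F_{\vartheta(s)})$. This identifies the controls and strategies at time $t$ with those at time $0$. So $v(t,\zeta)$ is the value at time $0$ for the data
$$c\,g(\vartheta(s),\cdot),\qquad \sqrt c\,\sigma(\vartheta(s),\cdot),\qquad f(\vartheta(s),\cdot).$$
In the supremum norm, these depend uniformly continuously on $t\in[0,T]$. The stability estimate for (1) and inequality (5) then give a modulus of continuity in $(t,\zeta)$ for the expected cost, uniformly in the controls. The same modulus serves for $v$. □

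## 3.3 Dynamic programming equation

**Proposition 3.1** *For $t<s<T$,*

$$v(t,\zeta)=\inf_\xi\sup_\beta\mathbb E\,v(s,Z_s), \tag{8}$$

$$v(t,\zeta)\ge\inf_\xi\sup_\beta\mathbb E\,[v(T,Z_T)\vee G(Z_T)]. \tag{9}$$

**Proof.** Take a strip containing all values of $Z$. Divide it into countably many Borel sets $O_n\ni\zeta_n$, so small that $v(s,\cdot)$ and, by (7), $J(s,\cdot\,;\alpha,\beta)$ vary by at most $\varepsilon$ on each.

Let $\xi_n$ be given by Lemma 3.1(a) at $(s,\zeta_n)$. Given $\xi$, follow $\xi[\beta]$ until $s$ and then follow $\xi_n[\beta|_{[s,T]}]$ on $\{Z_s\in O_n\}$. This is a strategy, because two controls that agree up to $S$ select the same $n$ on $\{S>s\}$. Its expected cost against $\beta$ is at most $\mathbb E\,v(s,Z_s)+3\varepsilon$. This proves "$\le$" in (8).

Now fix $\xi$ and $\beta$, with state $Z$. Write $\beta\oplus\beta'$ for concatenation at time $s$. Then $\xi'[\beta']=\xi[\beta\oplus\beta']|_{[s,T]}$ is a strategy at time $s$. Choose $\beta_n$ with $J(s,\zeta_n;\xi'[\beta_n],\beta_n)\ge v(s,\zeta_n)-\varepsilon$. After time $s$, replace $\beta$ by $\beta_n$ on the event
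$$\{Z_s\in O_n,\ v(s,Z_s)>\mathbb E[G(Z_T)\mid\mathcal F_s]\},$$
and leave it unchanged outside these events. Against $\xi$, the new control has expected cost at least
$$\mathbb E\big[v(s,Z_s)\vee\mathbb E[G(Z_T)\mid\mathcal F_s]\big]-3\varepsilon.$$
This proves "$\ge$" in (8). Keeping $\xi,\beta$ fixed and letting $s\uparrow T$, we obtain (9) from the left-continuity of $Z$ and martingale convergence. □

## 3.4 Play over a short interval

Let $s=t+h\le T$, and fix $t_0\in[t,s]$ and an initial state $(x,\rho)$. Put $\Omega_h=\{\sup_{[t,s]}|Y-x|\le h^{1/4}\}$. Since $\mathbb E\sup_{[t,s]}|Y-x|^8\le Ch^4$, we have

$$\mathbb P(\Omega_h^c)\le Ch^2 \tag{10}$$

uniformly in the controls. On $\Omega_h$ we have $|f(\tau,Y_\tau,a,b)-f(t_0,x,a,b)|\le\eta_h$ for all $\tau\in[t,s]$, $a$ and $b$, where $\eta_h$ is deterministic and tends to $0$ with $h$.

Let $B_1,\dots,B_N$ be a Borel partition of $B$, with points $b_j\in B_j$, such that each $f(t_0,x,a,\cdot)$ varies by at most $\eta$ on each cell. A *word* is a finite sequence of distinct indices from $\{1,\dots,N\}$. We write $\pi j$ for the word $\pi$ followed by $j$. A *table* assigns an element $\mathbf a(\pi)\in A^k$ to each nonempty word. It determines levels
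$$r(\emptyset)=\rho,\qquad r(\pi j)=r(\pi)\vee F(t_0,x,\mathbf a(\pi j),b_j).$$
These levels act as a guide for the true maxima, in the spirit of [13].

**Lemma 3.2** *(a) If $\beta\equiv b$, then $\operatorname{dist}(R_s,\mathcal R(t_0,x,\rho,b))\le\eta_h$ on $\Omega_h$, for every $\alpha$.*

*(b) Every table has a strategy $\xi$ such that, for each $\beta$, there is a random nonempty word $\pi$ with the following two properties.*

- *For a.e. $\tau\in[t,s]$ there is an initial segment $\pi'j$ of $\pi$ such that $\beta_\tau\in B_j$ and $\xi[\beta]_\tau$ is an entry of $\mathbf a(\pi'j)$.*
- *$|R_s-r(\pi)|\le\eta+\eta_h$ on $\Omega_h$.*

**Proof.** (a) The essential supremum of $f(t_0,x,\alpha_\tau,b)$ is the maximum of $f(t_0,x,\cdot,b)$ over the compact essential range of $\alpha$. It therefore has the form $F(t_0,x,\mathbf a,b)$, and (5) applies.

(b) Put $\mu_j(\tau)=\int_t^\tau\mathbf 1_{B_j}(\beta_{\tau'})\,d\tau'$ and $t_j=\inf\{\tau:\mu_j(\tau)>0\}$. At time $\tau$, list the indices with $\mu_j(\tau)>0$, that is, with $t_j<\tau$. Order them by $t_j$, breaking ties by the index. As $\tau$ increases, this list changes only by additions at its end.

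Suppose that $\beta_\tau\in B_j$ and $\mu_j(\tau)>0$. Let $\pi'j$ be the initial segment of the list ending in $j$. Play the entry of $\mathbf a(\pi'j)$ whose number is congruent to $\lfloor1/\mu_j(\tau)\rfloor$ modulo $k$. If instead $\mu_j(\tau)=0$, play a fixed element of $A$. The action is a Borel function of $\beta_\tau$ and of the paths of the $\mu_j$ up to $\tau$. This rule therefore defines a strategy.

Let $\pi$ be the list at time $s$. The map $\mu_j$ carries Lebesgue measure on $\{\tau\in[t,s]:\beta_\tau\in B_j\}$ to Lebesgue measure on $[0,\mu_j(s)]$. So the exceptional case occurs only on a null set of times. Moreover, for each initial segment $\pi'j$ of $\pi$, every entry of $\mathbf a(\pi'j)$ is played against $B_j$ on a set of positive measure. If we replace $f(\tau,Y_\tau,\cdot,\beta_\tau)$ by $f(t_0,x,\cdot,b_j)$ whenever $\beta_\tau\in B_j$, then (3) gives exactly $r(\pi)$. On $\Omega_h$ this replacement changes $R_s$ by at most $\eta+\eta_h$. □

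## 3.5 The final condition

Define

$$G_1=QG,\qquad G_{n+1}=Q(G\vee G_n),\qquad \widehat G=\lim_nG_n. \tag{11}$$

By induction the sequence is nondecreasing. Fix $x$ and a box $|\rho|\le K$ with $K\ge\sup|f|$. By (5), every $G_n(x,\cdot)$ has there the bound and the modulus of continuity of $G(x,\cdot)$. Convergence is thus uniform on the box, and

$$\widehat G=Q(G\vee\widehat G). \tag{12}$$

**Proposition 3.2** *We have $v(T,\cdot)=\widehat G$.*

**Proof.** Let $U=v(T,\cdot)$, and use §3.4 with $t=T-h$ and $t_0=T$. Take constant controls $\beta$ in (9) and let $h\to0$. Lemma 3.2(a) and (10) give $U\ge Q(G\vee U)$. By induction $U\ge G_n$ for all $n$, so $U\ge\widehat G$.

Conversely, (12) allows us to choose a table recursively so that
$$(G\vee\widehat G)(x,r(\pi j))\le\widehat G(x,r(\pi)).$$
Then $G(x,r(\pi))\le\widehat G(x,\rho)$ for every nonempty word. Use the strategy of Lemma 3.2(b) in (4). Letting $h\to0$ and then $\eta\to0$ gives $U\le\widehat G$. □

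If $B$ is a point, then $G_1\le G$ on each set $\mathcal R$, so $\widehat G=G_1$. In the setting of [1] this equals $\max\{\rho,\min_af(T,x,a)\}+\Psi(x)$.

# 4 Hamilton-Jacobi-Isaacs equation

Let $P=(t,x,\rho)$ and $\phi\in C^2$. With coefficients evaluated at $(t,x,a,b)$, put
$$L^{a,b}\phi=\partial_t\phi+g\cdot D_x\phi+\tfrac12\operatorname{tr}(\sigma\sigma^\top D_x^2\phi).$$
Call an index $i$ *active* for $(P,a,b)$ if $f_i(t,x,a,b)=\rho_i$. Let $H^*(P,a,b,\phi)$ be the largest, and $H_*(P,a,b,\phi)$ the smallest, of the numbers
$$L^{a,b}\phi(P)\qquad\text{and}\qquad\partial_{\rho_i}\phi(P),\quad i\text{ active}.$$
Formally, the system is

$$\left|\begin{array}{l}\displaystyle\max_b\min\Big\{\min_{r\in\mathcal R(P,b)\setminus\{\rho\}}[v(t,x,r)-v(P)],\ \min_{a:\,f\le\rho}H^*(P,a,b,v)\Big\}\ge0,\\[3mm]\displaystyle\max_b\min\Big\{\min_{r\in\mathcal R(P,b)\setminus\{\rho\}}[v(t,x,r)-v(P)],\ \min_{a:\,f\le\rho}H_*(P,a,b,v)\Big\}\le0.\end{array}\right. \tag{13}$$

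Its precise meaning, for real functions on $(0,T]\times\mathbb R^m\times\mathbb R^k$, is as follows.

- A *subsolution* is an upper semicontinuous function $w$, bounded above on strips, with the following property. Whenever $\phi\in C^2$ and $w-\phi$ has a local maximum at $P$ with $t<T$, **there is** $b\in B$ such that both conditions below hold:
  - **(S1)** $w(t,x,r)\ge w(P)$ for all $r\in\mathcal R(P,b)$;
  - **(S2)** $H^*(P,a,b,\phi)\ge0$ for all $a$ with $f(t,x,a,b)\le\rho$.
- A *supersolution* is a lower semicontinuous function $z$, bounded below on strips, with the following property. Whenever $\phi\in C^2$ and $z-\phi$ has a local minimum at $P$ with $t<T$, **for every** $b\in B$ at least one condition below holds:
  - **(T1)** $z(t,x,r)\le z(P)$ for some $r\in\mathcal R(P,b)\setminus\{\rho\}$;
  - **(T2)** $H_*(P,a,b,\phi)\le0$ for some $a$ with $f(t,x,a,b)\le\rho$.

A *viscosity solution* is both a subsolution and a supersolution.

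## 4.1 The value as a viscosity solution

**Theorem 4.1** *Under $(H_1)$–$(H_4)$, the function $v$ is a viscosity solution of (13). Moreover, $Qv=v$.*

**Proof.** We argue by contradiction from (8), as in [11]. Let $v-\phi$ have a local extremum at $P=(t,x,\rho)$, with $0<t<T$. We may assume that $\phi(P)=v(P)$ and that $\phi$ has compact support. Use §3.4 with $t_0=t$ and $s=t+h$, and set
$$\Delta=v(s,Y_s,R_s)-\phi(s,Y_s,\rho)+\int_t^sL^{\alpha_\tau,\beta_\tau}\phi(\tau,Y_\tau,\rho)\,d\tau.$$
This variable is bounded uniformly in $h$ and in the controls. Itô's formula gives

$$\mathbb E\,v(s,Z_s)-v(P)=\mathbb E\Delta. \tag{14}$$

*Supersolution.* Suppose that the extremum is a minimum and that (T1) and (T2) both fail for some $b$. Let $I=\{i:\partial_{\rho_i}\phi(P)>0\}$. Every $a$ with $f(t,x,a,b)\le\rho$ then satisfies $L^{a,b}\phi(P)>0$ and $f_i(t,x,a,b)<\rho_i$ for $i\notin I$.

By compactness of $A$ there is $\gamma>0$ such that, when $|\tau-t|,|y-x|,|r-\rho|\le\gamma$:

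- $v\ge\phi$ and $\partial_{\rho_i}\phi>0$ for $i\in I$, at the point $(\tau,y,r)$;
- if $f_i(\tau,y,a,b)\le\rho_i+\gamma$ for all $i$, then $L^{a,b}\phi(\tau,y,\rho)\ge\gamma$ and $f_i(\tau,y,a,b)<\rho_i$ for $i\notin I$.

Since (T1) fails, there is also $\kappa>0$ with $v(t,x,r)\ge v(P)+2\kappa$ on the compact set $\{r\in\mathcal R(P,b):|r-\rho|\ge\gamma/2\}$.

Take $\beta\equiv b$ and any $\alpha$, and work on $\Omega_h$ with $h$ small. If $|R_s-\rho|>\gamma$, Lemma 3.2(a) gives $\Delta\ge\kappa\ge\gamma h$. If $|R_s-\rho|\le\gamma$, the integral in $\Delta$ is at least $\gamma h$, and $R_s$ exceeds $\rho$ only in components belonging to $I$. Then
$$v(s,Y_s,R_s)\ge\phi(s,Y_s,R_s)\ge\phi(s,Y_s,\rho),$$
so again $\Delta\ge\gamma h$. By (10), $\mathbb E\Delta\ge\gamma h-Ch^2$ uniformly in $\alpha$. For small $h$ this contradicts (8) and (14). Thus $v$ is a supersolution.

Either of (T1) and (T2) supplies an $r\in\mathcal R(P,b)$ with $v(t,x,r)\le v(P)$; in the second case $r=\rho$. Points at which a continuous function can be touched from below are dense. By continuity,

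$$Qv\le v\quad\text{everywhere}. \tag{15}$$

*Subsolution.* Suppose that the extremum is a maximum and that no $b$ satisfies both (S1) and (S2). Now let $I=\{i:\partial_{\rho_i}\phi(P)<0\}$. Choose $\gamma>0$ so that $v\le\phi$ and $\partial_{\rho_i}\phi\le-\gamma$ for $i\in I$ whenever $|\tau-t|,|y-x|,|r-\rho|\le\gamma$. Define the continuous function
$$\Gamma(\tau,y,a,b)=\max\Big\{L^{a,b}\phi(\tau,y,\rho),\ \max_i\big(f_i(\tau,y,a,b)-\rho_i-\gamma\mathbf 1_I(i)\big)\Big\}.$$
For every $b$, our assumption gives
$$\min\Big\{\min_a\Gamma(t,x,a,b),\ \min_{r\in\mathcal R(P,b)}v(t,x,r)-v(P)\Big\}<0.$$
The left side is continuous in $b$, so it is at most $-2\kappa$ for some $\kappa>0$.

Let $\omega$ be a modulus of $v(t,x,\cdot)$ on a box containing $\rho$ and the range of $f$. Fix $\theta\in(0,\kappa)$ with $\omega(\theta/\gamma)\le\kappa$. Take a partition as in §3.4, so fine that $\omega(\eta)\le\theta/4$ and each $\Gamma(t,x,a,\cdot)$ varies by at most $\kappa/2$ on each cell.

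Call $j$ *quiet* if $\Gamma(t,x,a_j,b_j)\le-2\kappa$ for some $a_j\in A$. For every other $j$ there is $\mathbf a_j\in A^k$ with

$$v(t,x,\rho\vee F(t,x,\mathbf a_j,b_j))\le v(P)-2\kappa. \tag{16}$$

Call a word $\pi$ *low* if $v(t,x,r(\pi))\le v(P)-\theta$. Define a table recursively:

- If $\pi$ is low, use (15) to choose $\mathbf a(\pi j)$ so that $\pi j$ is low.
- If $\pi$ is not low, put $\mathbf a(\pi j)=(a_j,\dots,a_j)$ when $j$ is quiet, and $\mathbf a(\pi j)=\mathbf a_j$ otherwise.

We claim that in a word which is not low, every letter $j$ is quiet and is answered by $a_j$. We use induction on the length. If $\pi j$ is not low, then neither is $\pi$. By the induction hypothesis, $r(\pi)-\rho$ has components in $[0,\gamma]$, and those outside $I$ vanish. Hence
$$v(P)-\theta<v(t,x,r(\pi))\le\phi(t,x,r(\pi))\le v(P)-\gamma|r(\pi)-\rho|,$$
so $|r(\pi)-\rho|\le\theta/\gamma$. If $j$ were not quiet, (5) and (16) would give $v(t,x,r(\pi j))\le v(P)-\kappa$, and $\pi j$ would be low. This proves the claim.

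Play the strategy of Lemma 3.2(b) against any $\beta$, and work on $\Omega_h$ with $h$ small. If the resulting word is low, then $\Delta\le-\theta/2\le-\kappa h$. Otherwise the claim gives $\Gamma(\tau,Y_\tau,\alpha_\tau,\beta_\tau)\le-\kappa$ for a.e. $\tau\in[t,s]$. The integral in $\Delta$ is then at most $-\kappa h$. Also, $R_s$ exceeds $\rho$ only in components belonging to $I$, and by at most $\gamma$. Thus
$$v(s,Y_s,R_s)\le\phi(s,Y_s,R_s)\le\phi(s,Y_s,\rho),$$
and again $\Delta\le-\kappa h$. So $\mathbb E\Delta\le-\kappa h+Ch^2$ uniformly in $\beta$, which contradicts (8) and (14).

Therefore $v$ is a subsolution. Finally, (S1) and density give $Qv\ge v$. □

## 4.2 Uniqueness of the viscosity solution

**Theorem 4.2** *Assume $(H_1)$–$(H_4)$. Let $w$ be a subsolution and $z$ a supersolution of (13), with $w(T,\cdot)\le z(T,\cdot)$. Then $w\le z$. In particular, $v$ is the only viscosity solution of (13) that equals $\widehat G$ at $t=T$.*

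The penalty on $\rho-\rho'$ used below is flat near the diagonal. It is a two-sided counterpart of the shift of $\rho$ in [1], and it requires no monotonicity.

**Proof.** Suppose that $w(P_0)>z(P_0)$ at some $P_0=(t_0,x_0,\rho_0)$. Take $K>\max\{|\rho_0|,\sup|f|\}$ and $\mathcal K=[-K-1,K+1]^k$. Choose $M>0$ with $w\le M$ and $z\ge-M$ for $\rho\in\mathcal K$. Put
$$\lambda(t,x)=\frac\delta t+\nu\sqrt{1+|x|^2},\qquad\chi(r)=2M\big((|r|-K)^+\big)^3,$$
$$\Pi(\rho,\rho')=\sum_{i=1}^k\Big[\eta^{-4}\big((|\rho_i-\rho_i'|-\eta)^+\big)^3+\chi(\rho_i)+\chi(\rho_i')-\delta(\rho_i+\rho_i')\Big].$$
On $((0,T]\times\mathbb R^m\times\mathcal K)^2$ consider
$$\Phi=w(t,x,\rho)-z(s,y,\rho')-\lambda(t,x)-\lambda(s,y)-\frac{|x-y|^2}{2\varepsilon}-\frac{|t-s|^2}{2\varepsilon'}-\Pi(\rho,\rho').$$
Here $\varepsilon'\in(0,\varepsilon]$ is so small that $g$ and $\sigma$ vary by at most $\varepsilon$ over time intervals of length $2\sqrt{M\varepsilon'}$.

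*Step 1: choice of the parameters.* Fix $\delta>0$, and then $\nu>0$, so small that

$$\Phi(P_0,P_0)>2k(K+1)\delta,\qquad L^{a,b}\lambda\le-\frac\delta{2T^2}\quad\text{for all }a,b. \tag{17}$$

These conditions do not involve $\eta$ or $\varepsilon$. Where $\Phi\ge\Phi(P_0,P_0)$, each nonnegative penalty is less than $2M$. This set therefore lies in a compact set independent of $\eta$ and $\varepsilon$. So $\Phi$ attains its maximum at some pair $\hat P=(\hat t,\hat x,\hat\rho)$, $\hat P'=(\hat s,\hat y,\hat\rho')$. The points $\hat\rho,\hat\rho'$ are interior to $\mathcal K$, and $|\hat t-\hat s|\le2\sqrt{M\varepsilon'}$.

For all small $\eta$ and $\varepsilon$ we have $\hat t,\hat s<T$. Otherwise, along a sequence $(\eta,\varepsilon)\to0$, the points $\hat P$ and $\hat P'$ would converge to a common point at time $T$. Semicontinuity and the final inequality would give $\limsup\Phi(\hat P,\hat P')\le2k(K+1)\delta$, against (17).

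Fix such an $\eta$ and let $\varepsilon\to0$. Any limit point of the maximizers has $t=s$ and $x=y$. Comparing the maximum with the value of $\Phi$ at that limit point, and using semicontinuity, we get

$$|\hat x-\hat y|^2/\varepsilon\to0. \tag{18}$$

By $(H_3)$, for small $\varepsilon$,

$$|f(\hat t,\hat x,a,b)-f(\hat s,\hat y,a,b)|\le\eta\quad\text{for all }a,b. \tag{19}$$

*Step 2: the viscosity conditions.* Put $p=(\hat x-\hat y)/\varepsilon$ and $q=(\hat t-\hat s)/\varepsilon'$. Note 4.1 below provides symmetric matrices $X_1,X_2$ with

$$X_1e_1\cdot e_1-X_2e_2\cdot e_2\le\frac3\varepsilon|e_1-e_2|^2\qquad(e_1,e_2\in\mathbb R^m) \tag{20}$$

for which the viscosity conditions hold at $\hat P$ and $\hat P'$, in the following sense. For $w$, the quantities $L^{a,b}\phi$ and $D_\rho\phi$ are replaced by $\ell_1(a,b)$ and $D_\rho\Pi(\hat\rho,\hat\rho')$. For $z$, they are replaced by $\ell_2(a,b)$ and $-D_{\rho'}\Pi(\hat\rho,\hat\rho')$. Here
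$$\ell_1=L^{a,b}\lambda(\hat t,\hat x)+q+\big[g\cdot p+\tfrac12\operatorname{tr}(\sigma\sigma^\top X_1)\big](\hat t,\hat x,a,b),$$
$$\ell_2=-L^{a,b}\lambda(\hat s,\hat y)+q+\big[g\cdot p+\tfrac12\operatorname{tr}(\sigma\sigma^\top X_2)\big](\hat s,\hat y,a,b).$$

The values of $g$ and $\sigma$ at the two points differ by at most $C|\hat x-\hat y|+\varepsilon$. Apply (20) to the columns of $\sigma$. By (17) and (18), for small $\varepsilon$,

$$\ell_1(a,b)-\ell_2(a,b)\le-\frac\delta{T^2}+C\Big(\frac{|\hat x-\hat y|^2}\varepsilon+\varepsilon\Big)<0\quad\text{for all }a,b. \tag{21}$$

Fix such an $\varepsilon$, and fix a $b$ satisfying (S1) and (S2) at $\hat P$.

*Step 3: exclusion of jumps.* For $\mathbf a\in A^k$ put
$$r=\hat\rho\vee F(\hat t,\hat x,\mathbf a,b),\qquad r'=\hat\rho'\vee F(\hat s,\hat y,\mathbf a,b).$$
Compare $\Pi(r,r')$ with $\Pi(\hat\rho,\hat\rho')$. The first terms of $\Pi$ do not increase, by (5) and (19). The terms with $\chi$ do not increase, since a component that moves lands in $(-K,K)$. The linear term decreases strictly unless $(r,r')=(\hat\rho,\hat\rho')$. Moreover, $w(\hat t,\hat x,r)\ge w(\hat P)$ by (S1). Maximality of $\Phi$ therefore yields

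$$z(\hat s,\hat y,r')\le z(\hat P')\ \Longrightarrow\ r=\hat\rho\ \text{ and }\ r'=\hat\rho'. \tag{22}$$

So (T1) is impossible, and (T2) holds for some $a$ with $f(\hat s,\hat y,a,b)\le\hat\rho'$. Applying (22) to $\mathbf a=(a,\dots,a)$ shows that also $f(\hat t,\hat x,a,b)\le\hat\rho$. Thus (S2) applies to the same $a$.

*Step 4: active indices.* If $i$ is active for $(\hat P,a,b)$, then $|\hat\rho_i|<K$, and $\hat\rho_i\le\hat\rho_i'+\eta$ by (19). Hence $\partial_{\rho_i}\Pi(\hat\rho,\hat\rho')\le-\delta$, and (S2) reduces to $\ell_1(a,b)\ge0$.

If $i$ is active for $(\hat P',a,b)$, the same argument gives $-\partial_{\rho_i'}\Pi(\hat\rho,\hat\rho')\ge\delta$. So (T2) reduces to $\ell_2(a,b)\le0$. These two inequalities contradict (21), and therefore $w\le z$.

The last assertion follows from Theorem 4.1 and Proposition 3.2. □

**Note 4.1** *The matrices $X_1,X_2$ required in Step 2 exist.*

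**Proof.** The Hamiltonians are discontinuous, so the passage to limiting jets needs an argument. Since $\Pi$ is $C^2$, there are quadratic polynomials $\psi_1,\psi_2$ with
$$\Pi(\rho,\rho')\le\psi_1(\rho)+\psi_2(\rho')\quad\text{on }\mathcal K^2,$$
and with equality only at $(\hat\rho,\hat\rho')$. Their gradients there are the partial gradients of $\Pi$. Put
$$\tilde w(t,x)=\max_{\mathcal K}[w(t,x,\cdot)-\psi_1],\qquad\tilde z(s,y)=\min_{\mathcal K}[z(s,y,\cdot)+\psi_2].$$
These functions are upper and lower semicontinuous, respectively. At $(\hat t,\hat x)$ and $(\hat s,\hat y)$ the extrema are attained only at $\hat\rho$ and $\hat\rho'$. The function
$$(\tilde w-\lambda)(t,x)-(\tilde z+\lambda)(s,y)-\frac{|x-y|^2}{2\varepsilon}-\frac{|t-s|^2}{2\varepsilon'}$$
is maximal at $(\hat t,\hat x,\hat s,\hat y)$.

Let $\mathbf H$ be the Hessian of the sum of the two quadratic penalties. The theorem on sums [9, Theorem 3.2] gives elements $((q,p),\mathbf X_1)$ and $((q,p),\mathbf X_2)$ of the closed second-order superjet of $\tilde w-\lambda$ and subjet of $\tilde z+\lambda$, with
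$$\operatorname{diag}(\mathbf X_1,-\mathbf X_2)\le\mathbf H+\varepsilon\mathbf H^2.$$
Their spatial blocks $X_1,X_2$ satisfy (20).

*Conditions for $w$.* By the definition of closed jets, there are $C^2$ functions $\varphi_n$ touching $\tilde w$ from above at points $(t_n,x_n)\to(\hat t,\hat x)$. They satisfy $\tilde w(t_n,x_n)\to\tilde w(\hat t,\hat x)$ and $L^{a,b}\varphi_n(t_n,x_n)\to\ell_1(a,b)$, uniformly in $a,b$.

Let $\rho_n$ attain the maximum in $\tilde w(t_n,x_n)$, and put $P_n=(t_n,x_n,\rho_n)$. Semicontinuity and uniqueness of the limiting maximizer give $P_n\to\hat P$ and $w(P_n)\to w(\hat P)$. For large $n$, $\varphi_n+\psi_1$ is a test function for $w$ at $P_n$. Let $b_n$ satisfy (S1) and (S2) there. Along a subsequence $b_n\to b$. For each fixed $\mathbf a$, (S1) passes to the limit by upper semicontinuity.

To obtain (S2), let $f(\hat t,\hat x,a,b)\le\hat\rho$, and assume that $\partial_i\psi_1(\hat\rho)<0$ for all indices active for $(\hat P,a,b)$. We must show that $\ell_1(a,b)\ge0$. The points $r_n=\rho_n\vee f(t_n,x_n,a,b_n)$ tend to $\hat\rho$, and for large $n$ they differ from $\rho_n$ only in those indices. If $r_n\ne\rho_n$, then $\psi_1(r_n)<\psi_1(\rho_n)$. Together with (S1), this contradicts the choice of $\rho_n$.

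Hence $f(t_n,x_n,a,b_n)\le\rho_n$ for large $n$. The indices active for $(P_n,a,b_n)$ are among those active for $(\hat P,a,b)$. So (S2) gives $L^{a,b_n}\varphi_n(t_n,x_n)\ge0$, and in the limit $\ell_1(a,b)\ge0$.

*Conditions for $z$.* In the same way we obtain test functions $\varphi_n'-\psi_2$ for $z$ at points $P_n'=(s_n,y_n,\rho_n')\to\hat P'$. Here $z(P_n')\to z(\hat P')$, and $\rho_n'$ attains the minimum in $\tilde z(s_n,y_n)$. Fix any $b$. If (T2) holds for infinitely many $n$, it passes to the limit, because $A$ is compact and there are finitely many indices.

Otherwise, along a subsequence, (T1) holds with
$$r_n=\rho_n'\vee F(s_n,y_n,\mathbf a_n,b)\ne\rho_n',\qquad\mathbf a_n\to\mathbf a,\qquad r_n\to r.$$
If $r\ne\hat\rho'$, lower semicontinuity gives (T1) at $\hat P'$.

Suppose that $r=\hat\rho'$. By (T1) and the choice of $\rho_n'$, we have $\psi_2(r_n)\ge\psi_2(\rho_n')$. The mean value theorem gives an index $i$, fixed along a further subsequence, such that $r_{n,i}>\rho_{n,i}'$ and $\partial_i\psi_2\ge0$ at some point between $\rho_n'$ and $r_n$. In the limit, $-\partial_i\psi_2(\hat\rho')\le0$, and some entry $a$ of $\mathbf a$ satisfies $f(\hat s,\hat y,a,b)\le\hat\rho'$ with equality in component $i$. This is (T2). □

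**Remark 4.1** If $\sigma=0$, all the proofs also work on a one-point probability space. By uniqueness, deterministic controls and strategies give the same $v$.

In the setting of [1], a subsolution in the sense of that paper is nondecreasing in $\rho$. This gives (S1), and (S2) when $f=\rho$; its differential inequality gives (S2) when $f<\rho$. The two alternatives for a supersolution in [1] imply (T1) and (T2), respectively. Thus Theorem 4.2 contains the uniqueness theorem of [1], with its final condition.

**Example 4.1** *No local equation suffices.* Take $T=k=1$, $g=\sigma=0$, $B$ a point, $A=\{0,1\}$ and $f=a(2-t)$. Let
$$G(\rho)=\begin{cases}0,&\rho\le0,\\|4\rho-2|-2,&0\le\rho\le1,\\1-\rho,&\rho\ge1.\end{cases}$$
For $\rho\le1$ we have $v=\min\{G(\rho),t-1\}$. On the same set, the value for the final cost $G(\min\{\rho,1\})$ is $\tilde v=G(\rho)$. The two values agree for $1/4\le\rho\le3/4$.

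Let $w=\tilde v$ for $\rho\le1/2$ and $w=v$ for $\rho\ge1/2$. Near every point, $w$ coincides with a value function of this control system. It therefore satisfies every local condition that all these value functions satisfy. Also $w(1,\cdot)=v(1,\cdot)$. Nevertheless, $w(t,0)=0\ne v(t,0)$ for $t<1$.

# 5 Existence of a value

## 5.1 The upper value

Let $v^+$ be the supremum, over strategies of the maximizer, of the infimum over $\alpha$ of $\mathbb E\,G(Z_T)$. Then $-v^+$ is the lower value of the game with the players exchanged and cost $-G$, so §§3–4 apply to it.

Define $\mathcal R^+(P,a)$ like $\mathcal R$, using $k$ elements of $B$ against a fixed $a$, and put $Q^+U=\min_a\max_{\mathcal R^+}U$. Then $Q^+v^+=v^+$. The final datum $\widehat G^+=v^+(T,\cdot)$ is the decreasing limit of
$$G_1^+=Q^+G,\qquad G_{n+1}^+=Q^+(G\wedge G_n^+),$$
and it satisfies $\widehat G^+=Q^+(G\wedge\widehat G^+)$. Comparison holds for the *upper system*, and $v^+$ is its unique solution with this datum. The conditions at a test point are as follows.

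- *Upper subsolution:* for every $a$, either $w(t,x,r)\ge w(P)$ for some $r\in\mathcal R^+(P,a)\setminus\{\rho\}$, or $H^*\ge0$ for some $b$ with $f\le\rho$.
- *Upper supersolution:* there is $a$ such that $z(t,x,r)\le z(P)$ for all $r\in\mathcal R^+(P,a)$, and $H_*\le0$ for all $b$ with $f\le\rho$.

We omit the arguments $t,x$ when they are fixed.

**Lemma 5.1** *We have $v\le v^+$.*

**Proof.** An upper supersolution is a supersolution of (13). Indeed, given $b$, its element $a$ yields (T2) if $f(a,b)\le\rho$, and (T1) otherwise. It remains to prove $\widehat G\le\widehat G^+$.

We show by induction on $n$ that, for all $\rho$ and $a$, some $r\in\mathcal R^+(\rho,a)$ satisfies $(G\wedge\widehat G)(r)\ge G_n(\rho)$. Let $b$ attain the maximum defining $G_n(\rho)$, and put $r_1=\rho\vee f(a,b)$. By (6), $\widehat G(r_1)\ge G_n(r_1)\ge G_n(\rho)$. If $G(r_1)\ge G_n(\rho)$, which always holds for $n=1$, take $r=r_1$. Otherwise $G_{n-1}(r_1)\ge G_n(\rho)$. Apply the induction hypothesis at $r_1$, and use $\mathcal R^+(r_1,a)\subset\mathcal R^+(\rho,a)$.

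Thus $\widehat G\le Q^+(G\wedge\widehat G)$. A second induction gives $\widehat G\le G_n^+$ for all $n$. □

## 5.2 Nondecreasing final costs

For $P=(t,x,\rho)$ and $\phi\in C^2$, put
$$\Lambda(a,b)=\max\{L^{a,b}\phi(P),\ f_1(t,x,a,b)-\rho_1,\dots,f_k(t,x,a,b)-\rho_k\}.$$
The following condition plays the role that equality of the upper and lower Hamiltonians plays in [3]:

$$\max_b\min_a\Lambda(a,b)=\min_a\max_b\Lambda(a,b)\qquad\text{for all }P\text{ and }\phi. \tag{23}$$

**Theorem 5.1** *Assume $(H_1)$–$(H_3)$. Condition (23) holds if and only if $v\equiv v^+$ for every horizon $T'\in(0,T]$ and every $G$ that satisfies $(H_4)$ and is nondecreasing in $\rho$.*

**Proof.** *Sufficiency.* The function $v^+$ is nondecreasing in $\rho$. At a point where $\phi$ touches it from above, the upper subsolution condition gives $\min_a\max_b\Lambda\ge0$. By (23), some $b$ satisfies $\Lambda(a,b)\ge0$ for all $a$. Monotonicity gives (S1) and $D_\rho\phi(P)\ge0$. If $f(a,b)\le\rho$, then either $L^{a,b}\phi(P)\ge0$ or some index is active, so (S2) holds. Thus $v^+$ is a subsolution of (13).

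To compare the final data, let $(b_n)$ be dense in $B$ and put $r_0=\rho$. By (12), we can choose $r_n\in\mathcal R(r_{n-1},b_n)$ with $(G\vee\widehat G)(r_n)\le\widehat G(r_{n-1})$. The sequence increases to some $r$ with $G(r)\le\widehat G(\rho)$. By density and compactness, for every $b$ there is $a$ with $f(a,b)\le r$. Condition (23) with $\phi=0$ gives a single $a$ with $f(a,b)\le r$ for all $b$. Hence
$$\widehat G^+(\rho)\le Q^+G(\rho)\le G(r)\le\widehat G(\rho).$$
Theorem 4.2 and Lemma 5.1 give $v^+=v$.

*Necessity.* Suppose that (23) fails at $P$ for some $\phi$. By continuity we may take $t<T$. Adding a constant to $\partial_t\phi(P)$ and subtracting it from each $\rho_i$ adds that constant to $\Lambda$. We may therefore assume that
$$\max_b\min_a\Lambda<-2\gamma<0<2\gamma<\min_a\max_b\Lambda,$$
with $\phi$ a compactly supported function of $(t,x)$ alone. Take the horizon $s=t+h$ and the cost $G(y,r)=\phi(s,y)+\max_i(r_i-\rho_i)^+$. By Itô's formula,
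$$\mathbb E\,G(Z_s)-\phi(t,x)=\mathbb E\Big[|R_s-\rho|+\int_t^sL^{\alpha_\tau,\beta_\tau}\phi(\tau,Y_\tau)\,d\tau\Big].$$

The minimizer has a finitely valued Borel response $a(b)$ with $\Lambda(a(b),b)<-2\gamma$. With this response and $h$ small, on $\Omega_h$ we have $R_s=\rho$, and the bracket is at most $-\gamma h$.

Likewise, the maximizer has a response $b(a)$ with $\Lambda(a,b(a))>2\gamma$. With it, on $\Omega_h$ either $|R_s-\rho|\ge\gamma$ or the integrand is at least $\gamma$ a.e. In both cases the bracket is at least $\gamma h$ for small $h$. By (10), $v^+(P)-v(P)\ge2\gamma h-Ch^2>0$. □

Separate saddle points for the dynamics and for $f$ do not imply (23). Take $A=B=[-1,1]$, $\sigma=0$, $g=a+b$ and $f=-a-b$. For $\phi=x$ and $\rho=0$ we get $\Lambda=|a+b|$, and the two sides of (23) are $0$ and $1$.

## 5.3 Separated controls and arbitrary final costs

**Theorem 5.2** *Assume $(H_1)$–$(H_4)$ and the following conditions.*

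- *Each of $g$ and $\sigma\sigma^\top$ is the sum of a function of $(t,x,a)$ and a function of $(t,x,b)$.*
- *$f=f^A(t,x,a)\vee f^B(t,x,b)$, with $f^A$ and $f^B$ continuous.*
- *For each $(t,x)$ there is $a_0$ with $f^A(t,x,a_0)\le f^A(t,x,a)$ for all $a$.*

*Then $v=v^+$.*

**Proof.** Both $U=v(t,x,\cdot)$ and $U=v^+(t,x,\cdot)$ satisfy

$$U(\rho\vee f^B(b))\le U(\rho)=U(\rho\vee f^A(a_0))\le U(\rho\vee f^A(a)). \tag{24}$$

The equality follows from $Qv=v$ and $Q^+v^+=v^+$, because replacing $\rho$ by $\rho\vee f^A(a_0)$ changes neither $\mathcal R$ nor $\mathcal R^+$. For $v$, the last inequality follows from $\mathcal R(\rho\vee f^A(a),b)\subset\mathcal R(\rho,b)$. It implies the first, since
$$U(\rho)\ge\min_{\mathcal R(\rho,b)}U\ge U(\rho\vee f^B(b)).$$
The two inequalities for $v^+$ follow by symmetry.

*Final data.* Fix $x$ and a large box. Among the maximizers of $\widehat G^+-\widehat G$ in the box, choose $\rho$ with the largest sum of components. By (24), $f^A(a_0)\le\rho$.

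Some $r\in\mathcal R^+(\rho,a_0)$ satisfies $(G\wedge\widehat G^+)(r)\ge\widehat G^+(\rho)$, and (24) gives $\widehat G(r)\le\widehat G(\rho)$. Hence $r=\rho$. It follows that $G(\rho)\ge\widehat G^+(\rho)$ and that $f^B(b)\le\rho$ for some $b$.

For this $b$, some $r\in\mathcal R(\rho,b)$ satisfies $(G\vee\widehat G)(r)\le\widehat G(\rho)$, and (24) gives $\widehat G^+(r)\ge\widehat G^+(\rho)$. Again $r=\rho$. So $\widehat G^+(\rho)\le G(\rho)\le\widehat G(\rho)$, which proves $\widehat G^+\le\widehat G$.

*The equation.* By comparison and Lemma 5.1, it suffices to show that $v$ is an upper supersolution. Let $\phi$ touch $v$ from below at $P$. By (24), an element $a$ meets the condition on $\mathcal R^+(P,a)$ as soon as $v(\rho\vee f^A(a))\le v(\rho)$. This holds for $a_0$ and for every $a$ in $A'=\{a:f^A(a)\le\rho\}$.

The condition on $H_*$ needs checking only for $b$ in
$$B'=\{b:\ f^B(b)\le\rho,\ \text{and }\partial_{\rho_i}\phi(P)>0\text{ whenever }f_i^B(b)=\rho_i\}.$$
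If $B'$ is empty, take $a_0$. Otherwise apply Theorem 4.1 to each $b\in B'$. There are three cases.

1. Condition (T1) holds for some $b\in B'$. An entry $a$ of the corresponding $\mathbf a$ has $f^A(a)\not\le\rho$, and (24) gives $v(\rho\vee f^A(a))\le v(r)\le v(\rho)$. This $a$ works, since the condition on $H_*$ is vacuous for it.
2. Condition (T2) holds for some $b\in B'$ and $a\in A'$ through an active index $i$ with $\partial_{\rho_i}\phi(P)\le0$. Then $f_i^A(a)=\rho_i$, and this $a$ works against every $b$.
3. For every $b\in B'$ there is $a\in A'$ with $L^{a,b}\phi(P)\le0$. Since $L^{a,b}\phi(P)$ is a sum of a function of $a$ and a function of $b$, one element of the compact set $A'$ minimizes it for all $b$ at once. That element works. □

In particular, with separated dynamics the game with cost
$$\mathbb E\Big[\operatorname*{ess\,sup}_sf_1(s,Y_s,\alpha_s)-\operatorname*{ess\,sup}_sf_2(s,Y_s,\beta_s)+\Psi(Y_T)\Big]$$
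has a value whenever $f_1,f_2,\Psi$ are bounded and uniformly continuous. Take $f^A=(f_1,c)$ and $f^B=(c,f_2)$, where $c$ is a common lower bound of $f_1$ and $f_2$.

# Conclusions

Under $(H_1)$–$(H_4)$, the viscosity characterization of a minimax problem with final cost requires neither additivity nor monotonicity. It holds for stochastic games with any finite number of control-dependent maxima. In this generality the equation must be nonlocal, and its final datum is given by (11). Condition (23) decides whether the augmented game has a value for all horizons and all nondecreasing costs. For non-monotone costs we have given only a sufficient condition for a value, although the lower and upper values are always characterized.
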